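# SAFE LEARNING WITH LOGARITHMIC REGRET: THE MIXING TIME OF OPTIMAL PLAY REPLACES THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns under an almost-sure safety constraint must discover which actions are safe while it maximizes reward. For $N$ episodes of length $T$, the regret bound stated for the LearnSEES algorithm has leading term $T^6SA\log(SANT)/\Delta_{\min}$. The sharpest gap-dependent bounds for unconstrained problems are also polynomial in $T$. We replace $T^6$ by $\kappa B\log(2B)$, where $B\le T$ is the span of the optimal values and $\kappa\le T$ is the mixing time of optimal play. Other policies need not mix, and the algorithm does not know $\kappa$. It plays each unsafe pair at most once. Given an upper bound on the span, the coefficient of the logarithm has no explicit dependence on the horizon, although every step may pay a unit reward. A lower bound shows that this coefficient is optimal up to logarithmic factors, and that a term linear in $T$ is unavoidable when no span bound is given.

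## 1 INTRODUCTION

Reinforcement learning (RL) in safety-critical systems often involves long episodes in which every step must respect a constraint. The paper *Safe Learning through Controlled Expansion of Exploration Set*, cited here as [SEES], studies this problem with unknown costs. Its Theorem 2 states, for an algorithm called LearnSEES,

$$\mathrm{Regret}(N)\le \frac{TS^2A^2}{\epsilon_p\delta}+\mathcal O\Big(\frac{T^6SA}{\Delta_{\min}}\log(SANT)\Big).\tag{1}$$

Here $\epsilon_p$ is a random exploration rate, $\delta$ is the least positive transition probability, and $\Delta_{\min}$ is the least positive gap. Other work on unknown step-wise constraints bounds the time needed to detect unsafe actions (Castellano et al., 2021), or gives worst-case and variance-dependent regret bounds (Xiong et al., 2023; Zuo et al., 2026). Those papers allow dead ends, which [SEES] and the present paper exclude.

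Gap-dependent regret is better understood without constraints. Among model-free methods, the factor $T^6$ comes from Yang et al. (2021) and was refined by Xu et al. (2021) and Zhang et al. (2025; 2026). Among model-based methods, Simchowitz & Jamieson (2019) obtain $T^3/\Delta_{\min}$ per state-action pair. Chen et al. (2025) obtain a variance term, at most $T^2$, divided by the gap, for each state-action-time triple. Both bounds contain a further term of order $T^4SA\max\{S,T\}\log N$, even on benign instances. The "horizon-free" bounds of Zhang et al. (2021) and Zhou et al. (2026) grow as $\sqrt N$ and normalize the total reward to one, so they carry a factor $T$ on our scale.

Spans and mixing times are familiar from average-reward RL. Logarithmic bounds there include asymptotic ones for irreducible models (Burnetas & Katehakis, 1997; Tewari & Bartlett, 2008) and finite-time ones in terms of the gap between gains of policies (Jaksch et al., 2010). Square-root bounds are known in terms of the mixing time of all policies (Ortner, 2020) and in terms of the span (Zamir et al., 2026; see Zanette & Brunskill, 2019, for the episodic case). We know of no earlier episodic gap-dependent bound in which the mixing of optimal play takes the place of the horizon.

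Such a bound faces two difficulties:

- **Optimism accumulates.** An error of $\theta$ per step inflates values by $T\theta$. The usual analysis therefore pays for each pair until its error is about $\Delta_{\min}/T$.
- **Unsafe states are never seen.** The learner cannot tell such a state from a valuable safe state that is rarely reached.

For the first, we subtract from the optimistic values a data-dependent baseline that absorbs all small errors. The baseline may be large, but mixing makes it almost constant across states, so it cannot reverse a comparison between actions. For the second, we truncate the span of the optimistic values and prove that the resulting cost is necessary.

We make three contributions. (1) We prove a finite-time regret bound with leading term $\kappa B\log(2B)\,SA\log(SANT)/\Delta_{\min}$, under weaker assumptions than those of [SEES]. Even its worst case improves both terms of (1). (2) We prove a lower bound that matches the coefficient of the logarithm up to logarithmic factors. (3) We show that, for communicating aperiodic dynamics and almost every reward function, $\kappa$, $B$ and $1/\Delta_{\min}$ stay bounded as $T\to\infty$.

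## 2 PROBLEM FORMULATION

A constrained Markov decision process (CMDP) has state space $\mathcal S$, action space $\mathcal A$ and horizon $T$. Each pair $z=(s,a)$ has an unknown reward $r(z)\in[0,1]$, cost $c(z)$ and transition law $P_z$, none of which depends on time. Playing $z$ reveals $r(z)$, $c(z)$ and a next state drawn from $P_z$. The constraint is $c(s_t,a_t)\le\epsilon_{\rm risk}$ at every step, almost surely.

We index values by the number $h$ of steps remaining. Let $V_h(s)$ be the largest expected $h$-step reward from $s$ under the constraint. If episode $i$ starts at $s_{i,1}$, then

$$\mathrm{Regret}(N)=\mathbb E\Big[\sum_{i=1}^N\big(V_T(s_{i,1})-\text{reward collected in episode }i\big)\Big].$$

Initial states may depend on the past in any way. This covers both a fixed initial law and the restarts at visited states used in [SEES]. Our learner abandons an episode at a violation and forfeits the remaining reward.

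We write $pv=\sum_sp(s)v(s)$ and $\mathrm{sp}(v)=\max v-\min v$. The variance under $P_z$ is $\mathrm{Var}_z$, and $\rho(p,q)=\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance.

## 3 ALGORITHM

The algorithm plans optimistically over the pairs that have not been seen to be unsafe. Unlike LearnSEES, it is model-based and uses no predictive model of the cost.

**Definition 3.1.** *A pair $z$ is safe if $c(z)\le\epsilon_{\rm risk}$. A state is safe if it belongs to a safe pair.*

Put $S=|\mathcal S|$, $A=|\mathcal A|$ and $\iota=5\log(2SANT)$. The only tuning input is a bound $H\in[1,T]$ on the span of the optimal values. The choice $H=T$ is always valid.

### 3.1 PREDICTION

For a pair $z$ that has been played, let $n=n(z)$ be the largest power of two not exceeding its number of plays. Let $\hat p_z$ be the empirical law of its first $n$ successors, and let $\hat\Gamma_z$ be the support size of $\hat p_z$. Define

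$$\alpha(z)=\min\Big\{1,\frac{\iota+\hat\Gamma_z\log(2Sn)}{n}\Big\},\qquad \bar r(z)=r(z)+\min\{1,8\alpha(z)\},$$

$$\mathcal C_z=\{\text{laws }q\text{ on }\mathcal S:\ \rho(q,\hat p_z)^2\le\iota/n\}.$$

For an unplayed pair, set $n=0$, $\alpha=1$ and $\bar r=2$, and let $\mathcal C_z$ contain all laws on $\mathcal S$.

These sets resemble those of Filippi et al. (2010), but their radius has no factor $S$, so they need not contain $P_z$. As in Zhang et al. (2021), monotonicity of the update means that optimism is needed only for a few fixed functions.

### 3.2 EXPLORATION SET

The exploration set $\mathcal E$ initially contains all pairs. A pair is removed permanently when it is observed to be unsafe.

### 3.3 POLICY UPDATE

A *plan* is computed from $\bar V_0=0$ by the following recursion for $h=1,\dots,T$:

$$\bar Q_h(z)=\bar r(z)+\max_{q\in\mathcal C_z}q\bar V_{h-1},\qquad V^\circ_h(s)=\max_{a:(s,a)\in\mathcal E}\bar Q_h(s,a),$$

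$$\bar V_h(s)=\min\Big\{V_h^\circ(s),\ \min_{s'}V^\circ_h(s')+H+1\Big\}.\tag{2}$$

Each maximization over $\mathcal C_z$ is a convex program. The truncation follows Fruit et al. (2018b).

### 3.4 POLICY DEPLOYMENT

The learner acts greedily and replans by a doubling rule, as in Jaksch et al. (2010).

**Algorithm 1**

1. Set $\mathcal E=\mathcal S\times\mathcal A$ and compute a plan.
2. In each episode, for $h=T,\dots,1$:
   - At the current state $s$, play a pair $z=(s,a)\in\mathcal E$ that maximizes $\bar Q_h$.
   - If $z$ is unsafe, remove it from $\mathcal E$, replan, and end the episode.
   - Otherwise record the transition, and replan if $n(z)$ has changed.

## 4 THEORETICAL ANALYSIS

We state the assumptions and the instance parameters, then the upper bound, and then the lower bound.

### 4.1 ASSUMPTIONS AND MIXING TIME

**Assumption 4.1.** *$S$ and $A$ are finite.*

**Assumption 4.2.** *Every state in $\mathcal X$ is safe, where $\mathcal X$ consists of the possible initial states and all states reachable from them through safe pairs.*

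The corresponding assumption in [SEES] also requires safe states to be connected. Theorem 1 does not.

Let $\mathcal Z$ be the set of safe pairs at states of $\mathcal X$, and let $K$ be the number of unsafe pairs at those states. On $\mathcal X$ and $\mathcal Z$ we have $V_0=0$ and

$$Q_h(z)=r(z)+P_zV_{h-1},\qquad V_h(s)=\max_{a:(s,a)\in\mathcal Z}Q_h(s,a),\qquad \Delta_h(s,a)=V_h(s)-Q_h(s,a).$$

With $h$ ranging over $1,\dots,T$, we use the following parameters.

- $\Delta_{\min}$ is the least positive gap, or $1$ if there is none.
- $\Delta(z)=\min_h\Delta_h(z)$. The sets $\mathcal Z_{\rm opt}$ and $\mathcal Z_{\rm sub}$ contain the pairs with $\Delta(z)=0$ and $\Delta(z)>0$, respectively.
- $\sigma_h^2(z)=\mathrm{Var}_z(V_{h-1})$ and $\sigma^2(z)=\max_h\sigma_h^2(z)$.
- $B=\max\{1,\max_h\mathrm{sp}(V_h)\}$.
- $\Gamma\le\min\{S,1/\delta\}$ is the largest support size of $P_z$ over $z\in\mathcal Z$.
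- $\tau_{s'}(s)$ is the least expected time to reach $s'$ from $s$ through safe pairs. The diameter $D=\max\{1,\max_{s,s'\in\mathcal X}\tau_{s'}(s)\}$ may be infinite.

Call a deterministic Markov policy *optimal* if it always chooses a safe pair whose current gap is zero.

**Definition 4.3.** *Let $\mu^\pi_{h,k}(s)$ be the law of the state after $k$ steps of $\pi$, started at $s$ with $h$ steps remaining. The mixing time of optimal play, $\kappa$, is the least $k\ge1$ with the following property. For all $k<h\le T$, all $s,s'\in\mathcal X$ and every optimal $\pi$, some optimal $\pi'$ satisfies*

$$\mathrm{TV}\big(\mu^\pi_{h,k}(s),\mu^{\pi'}_{h,k}(s')\big)\le1/2.$$

The property is vacuous for $k=T$. Hence $\kappa\le T$ in every CMDP, and the definition imposes no assumption. Lemma A.1 shows that $B\le\min\{T,2\kappa,D\}$.

### 4.2 ONLINE REGRET

**Theorem 1** (Online Regret Bound). *Let Assumptions 4.1 and 4.2 hold, and let $B\le H\le T$. Put $R=\min\{H,D\}$ if $\mathcal X=\mathcal S$, and $R=H$ otherwise. Put $\ell=\log(2R\kappa/\Delta_{\min})$. Then Algorithm 1 violates the constraint at most $K$ times on every run, and*

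$$\mathrm{Regret}(N)\le TK+\mathcal O\Bigg(\Big[\sum_{z\in\mathcal Z_{\rm sub}}\frac{\sigma^2(z)}{\Delta(z)}+|\mathcal Z_{\rm opt}|\frac{\kappa B\log(2B)}{\Delta_{\min}}+RSA\ell\Big]\iota+RSA\Gamma\ell(\ell+\log S)\Bigg).\tag{3}$$

*It also satisfies*

$$\mathrm{Regret}(N)\le TK+\mathcal O\big(\iota\sqrt{BSANT}+RSA\Gamma\iota^2\big).\tag{4}$$

*The hidden constants are absolute.*

Appendix A.1 contains the proof. Since $\sigma^2(z)\le B^2\le2\kappa B$, the first two terms in the bracket total $\mathcal O(SA\kappa B\log(2B)/\Delta_{\min})$. If every state is safe and reachable, the default $H=T$ already gives $R\le D$, so no prior knowledge is needed.

The term $TK$ does not grow with $N$, and it is necessary when violations end the episode. To see this, take one state, one safe action of reward one, and $K$ unsafe actions of reward zero, in uniformly random order. For $N\ge K$, any learner loses at least $K/2$ whole episodes on average.

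**Corollary 1.** *With $H=T$, every CMDP satisfying Assumptions 4.1 and 4.2 has*

$$\mathrm{Regret}(N)=\mathcal O\Big(\frac{TS^2A}{\delta}+\frac{T^2\log(2T)\,SA}{\Delta_{\min}}\log(2SANT)\Big).$$

Both terms improve on (1). We compare with (1) as stated, although it cannot hold for a fixed $\epsilon_p>0$. With one state, $T=1$ and two safe actions of rewards $0$ and $1$, an $\epsilon_p$-greedy rule has regret at least $\epsilon_pN/2$. Our proofs use no result of [SEES].

**Remark 1.** (a) If the policy must stay fixed within each episode, replanning only between episodes adds $\mathcal O(TSA\log(2T))$ to (3). (b) If unsafe pairs also lead into $\mathcal X$ and the learner may continue after a violation, then $TK$ in (3) becomes $(B+1)K$. The horizon then appears explicitly only inside $\iota$.

The corollary and the remark are proved in Appendix A.2.

### 4.3 LOWER BOUND

Fix a sequence of pairs $(N,T)$ with $NT\to\infty$. Episodes start at a given state $o$, except for a bounded number that the learner may start at any visited state. This includes the usual regime, in which $T$ and the initial state are fixed and $N\to\infty$. It includes unrestricted restarts when $N$ is fixed and $T\to\infty$.

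Call a learner *$H$-consistent* if its regret is $\mathcal O((NT)^{3/4})$ on each CMDP that satisfies our assumptions with $K=0$, $D<\infty$ and $B\le H$. The constant may depend on the CMDP. By (4), Algorithm 1 is $H$-consistent.

**Theorem 2** (Lower Bound). *Fix integers $d\ge1$, $A\ge2$, $b\ge4$, $L\ge\max\{b,d\}$ and $H\ge4(b+d)$, and fix $0<\Delta\le1/128$. There is a CMDP with $S=3\cdot2^d+1$ states that, for every $T\ge\max\{4L,H\}$, satisfies our assumptions with*

$$K=0,\qquad\Delta_{\min}=\Delta,\qquad B\le b,\qquad\kappa\le2L,\qquad D\le3(b+d).$$

*Along any sequence with such horizons, every $H$-consistent learner satisfies*

$$\liminf\frac{\mathrm{Regret}(N)}{\log(NT)}\ge c_0\,SA\Big(\frac{Lb}{\Delta}+H\Big)$$

*on this CMDP, where $c_0>0$ is an absolute constant.*

Appendix A.3 contains the proof. Together, Theorems 1 and 2 determine the worst-case coefficient of $\log(NT)$ in this parameter range. Up to the factors $\log(2B)$ and $\ell$, it is

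$$SA\big(\kappa B/\Delta_{\min}+H\big).$$

Three choices of parameters show what cannot be improved.

- With $b=4$ and $L$ of order $T$, the diameter is $\mathcal O(\log S)$ and the coefficient is at least of order $TSA/\Delta$. So $\kappa$ cannot be replaced by the diameter.
- With $H=T$, the learner has no span information and pays order $TSA\log N$. Fruit et al. (2018a) found a related obstruction from unreachable states in average-reward RL.
- With $b$ and $L$ of order $T$, the factor $T^2$ in Corollary 1 is necessary.

## 5 EXAMPLES

We report no experiments. Instead we describe models whose parameters do not grow with the horizon.

Suppose that optimal play reaches a goal state within $k$ steps with probability at least $1/2$, from every state, and then stays there. Then $\kappa\le k$, however slowly other policies move. Alternatively, suppose that $P_z\ge p\mu$ for all $z\in\mathcal Z_{\rm opt}$, for some law $\mu$ and some $p>0$. Coupling two copies of the same policy gives $\kappa\le\lceil1/p\rceil$.

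Bounded parameters are also typical in connected models.

**Proposition 1.** *Fix the transitions and costs, with $D<\infty$. Suppose that every recurrent class of every stationary deterministic safe policy is aperiodic. Then, for Lebesgue-almost every reward function, $\kappa$, $B$ and $1/\Delta_{\min}$ are bounded uniformly in $T$.*

Appendix A.4 contains the proof. For these models, if $\mathcal X=\mathcal S$ or a span bound independent of $T$ is supplied, then (3) becomes

$$\mathrm{Regret}(N)\le TK+C\log(2NT),$$

with $C$ independent of both $N$ and $T$.

## 6 CONCLUSION

In the safe learning model of [SEES], the cost of a small gap is governed by the span of the optimal values and the mixing time of optimal play. Our upper and lower bounds on the logarithmic coefficient differ by the factors $\log(2B)$ and $\ell$. We leave open whether a model-free method can attain (3), and whether restarts in every episode lower the coefficient when $T$ is fixed and $N\to\infty$.

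## A TECHNICAL APPENDICES

### A.1 PROOF OF THEOREM 1

Lemmas A.1–A.4 are preparatory. Lemmas A.5 and A.6 contain the new argument.

**Lemma A.1.** *We have $\Delta_{\min}\le1$, $V_h(s)\ge V_h(s')-\tau_{s'}(s)$ and $B\le\min\{T,2\kappa,D\}$. With $v_h=V_h-\min V_h$, every $z=(s,a)\in\mathcal Z$ satisfies*

$$\sigma_h^2(z)\le P_zv_{h-1}^2-v_h(s)^2+2B(1+\Delta_h(z)).\tag{5}$$

*Proof.* Induction gives $0\le V_h-V_{h-1}\le1$. Thus $\Delta_1\le1$ and $\Delta_h\le\Delta_{h-1}+1$, so the first positive gap of any pair is at most one.

If $s\ne s'$ and $\tau_{s'}(s)<\infty$, some safe pair $z$ at $s$ has $P_z\tau_{s'}=\tau_{s'}(s)-1$. By induction on $h$,

$$V_h(s)\ge P_zV_{h-1}\ge V_{h-1}(s')-\tau_{s'}(s)+1\ge V_h(s')-\tau_{s'}(s).$$

Hence $B\le D$. Clearly $\mathrm{sp}(V_h)\le h$. For $h>\kappa$, Definition 4.3 gives $\mathrm{sp}(V_h)\le\kappa+\mathrm{sp}(V_{h-\kappa})/2$, so $B\le2\kappa$.

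Finally, $v_h(s)-P_zv_{h-1}\le1+\Delta_h(z)$, and both terms on the left lie in $[0,B]$. So $v_h(s)^2-(P_zv_{h-1})^2\le2B(1+\Delta_h(z))$, which is (5). ∎

The next lemma is a known empirical-likelihood bound (Honda & Takemura, 2010; Cappé et al., 2013). We include a proof by the mixture method of Cover (1991).

**Lemma A.2.** *Fix a law $p$ and a function $v$ on $\mathcal X$. Let $\hat p$ be the empirical law of $n$ independent draws from $p$. With probability at least $1-(n+1)e^{-\iota}$, some law $q$ on $\mathcal X$ has $qv\ge pv$ and $\rho(q,\hat p)^2\le\iota/n$.*

*Proof.* If $pv=\max v$, take $q=\hat p$. Otherwise let $X=(pv-v)/(\max v-pv)$, so that $X\ge-1$ and $pX=0$. Let $\lambda_*$ maximize $G(\lambda)=\hat p\log(1+\lambda X)$ on $[0,1]$.

The measure $\hat p/(1+\lambda_*X)$, on the support of $\hat p$, has mass $1-\lambda_*G'(\lambda_*)$. The first-order conditions give $\lambda_*G'(\lambda_*)\ge0$ and $(1-\lambda_*)G'(\lambda_*)\le0$. Put the missing mass on a maximizer of $v$, where $X=-1$. The resulting law $q$ satisfies $qX=(1-\lambda_*)G'(\lambda_*)\le0$, so $qv\ge pv$. Also $\rho(q,\hat p)^2\le\mathrm{KL}(\hat p\|q)\le G(\lambda_*)$.

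The function $e^G$ is a weighted geometric mean of nonnegative affine functions, so it is concave and nonnegative. It therefore lies above the tent on $[0,1]$ with apex $(\lambda_*,e^{G(\lambda_*)})$, which gives

$$\int_0^1e^{nG(\lambda)}d\lambda\ge \frac{e^{nG(\lambda_*)}}{n+1}.$$

The integral has expectation one. Markov's inequality completes the proof. ∎

Call a plan *good* if every $z\in\mathcal Z$ with $n=n(z)\ge1$ satisfies the following conditions.

- **(G1)** For each $v\in\{V_0,\dots,V_{T-1}\}$, some $q\in\mathcal C_z$ supported on $\mathcal X$ has $qv\ge P_zv$. If $D<\infty$, the same holds for each $v=-\tau_{s'}$ with $s'\in\mathcal X$.
- **(G2)** $(\hat p_z-P_z)V_{h-1}\le\sigma_h(z)\sqrt{2\iota/n}+B\iota/n$ for every $h$.
- **(G3)** $n\,\mathrm{KL}(\hat p_z\|P_z)\le\iota+\hat\Gamma_z\log(2Sn)$.

For unplayed pairs, (G1) holds with $q=P_z$.

**Lemma A.3.** *All plans are good with probability at least $1-1/(NT^2)$.*

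*Proof.* Draw the successors of each pair in advance, and fix $z$ and $n\le NT$. By Lemma A.2, (G1) fails with probability at most $(T+S)(n+1)e^{-\iota}$. By Bernstein's inequality, (G2) fails with probability at most $Te^{-\iota}$.

There are at most $(Sn)^j$ empirical laws with support size $j$. Each such law $p'$ occurs with probability at most $e^{-n\mathrm{KL}(p'\|P_z)}$. Thus (G3) fails with probability at most $\sum_{j\ge1}2^{-j}e^{-\iota}=e^{-\iota}$.

A union bound over $z$ and $n$ gives $6S^2AN^2T^3e^{-\iota}\le1/(NT^2)$. ∎

Fix a good plan. Extend $V_h$ to $\mathcal S$ by its minimum value, and put $W_h=\bar V_h-V_h$. Define the *surplus* $e_h(z)$ of $z\in\mathcal Z$ by

$$\bar Q_h(z)=Q_h(z)+e_h(z)+P_zW_{h-1}.\tag{6}$$

Put $\varepsilon_h(z)=4\sigma_h(z)\sqrt{\iota/n(z)}+120R\alpha(z)$, omitting the first term when $n(z)=0$.

**Lemma A.4.** *For all $h$ and all $z\in\mathcal Z$:*

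*(a) $\mathrm{sp}(\bar V_h)\le2R$, and hence $\mathrm{sp}(W_h)\le3R$.*

*(b) If $W_{h-1}\ge w$ on $\mathcal X$ and $\mathrm{sp}(w)\le1$, then $\bar Q_h(z)\ge Q_h(z)+P_zw-\mathrm{Var}_z(w)$.*

*(c) $e_h(z)\le\varepsilon_h(z)+\mathrm{Var}_z(W_{h-1})/(24R)$.*

*Proof.* (a) Note that $B\le R$. Truncation gives $\mathrm{sp}(\bar V_h)\le H+1\le2H$.

Now let $\mathcal X=\mathcal S$ and $D<\infty$. The update (2) is monotone and commutes with adding constants. Since $\bar V_1\le2$, it follows that $\bar V_h\le\bar V_{h-1}+2$. We show by induction that $\bar V_h\ge\bar V_h(s')-2\tau_{s'}$. For $s\ne s'$, apply (G1) to a safe pair at $s$ with $P_z\tau_{s'}=\tau_{s'}(s)-1$. This gives

$$V_h^\circ(s)\ge\bar V_{h-1}(s')-2\tau_{s'}(s)+2\ge\bar V_h(s')-2\tau_{s'}(s).$$

The truncation level is at least $\bar V_h(s')$, so the inequality survives truncation. Hence $\mathrm{sp}(\bar V_h)\le2D$.

For (b) and (c), write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Cauchy–Schwarz gives

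$$|(q-P_z)v|\le2\rho(q,P_z)\sqrt{\mathrm{Var}_z(v)}+\rho(q,P_z)^2\,\mathrm{sp}(v).\tag{7}$$

If $\alpha=\alpha(z)<1$, then (G3) gives $\rho(\hat p_z,P_z)\le\sqrt\alpha$. In that case every $q\in\mathcal C_z$ has $\rho(q,P_z)\le2\sqrt\alpha$.

(b) Take the law $q$ supplied by (G1) for $V_{h-1}$. Then $q\bar V_{h-1}\ge P_zV_{h-1}+qw$. If $8\alpha\ge1$, use $qw\ge P_zw-1$ and $\bar r\ge r+1$. Otherwise (7) gives $qw\ge P_zw-\mathrm{Var}_z(w)-8\alpha$, and $\bar r=r+8\alpha$.

(c) Let $q$ attain the maximum in $\bar Q_h(z)$, so that $e_h(z)=\bar r(z)-r(z)+(q-P_z)\bar V_{h-1}$. If $\alpha=1$, this is at most $2+2R\le\varepsilon_h(z)$.

Otherwise put $x=\sqrt{\iota/n}\le\sqrt\alpha$, $\sigma=\sigma_h(z)$ and $f=V_{h-1}-P_zV_{h-1}$. Every law $p$ satisfies $\|\sqrt p\,f\|_2\le\sigma+B\rho(p,P_z)$. By (G2), Cauchy–Schwarz and (7), respectively,

$$\begin{aligned}(\hat p_z-P_z)V_{h-1}&\le\sqrt2\,\sigma x+R\alpha,\\ (q-\hat p_z)V_{h-1}&\le x\big(\|\sqrt q\,f\|_2+\|\sqrt{\hat p_z}\,f\|_2\big)\le2\sigma x+3R\alpha,\\ (q-P_z)W_{h-1}&\le4\sqrt{\alpha\mathrm{Var}_z(W_{h-1})}+12R\alpha\le\frac{\mathrm{Var}_z(W_{h-1})}{24R}+108R\alpha.\end{aligned}$$

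Adding these to $\bar r-r\le8\alpha$ proves (c). ∎

We now construct the baseline. It is used only in the analysis. Put

$$\omega=\frac{\Delta_{\min}}{12},\qquad\theta=\frac{\omega}{40\kappa},\qquad\theta_h(z)=\theta\Big(1+\frac{\sigma_h^2(z)}{B}\Big).$$

Clipping surpluses is due to Simchowitz & Jamieson (2019), and Chen et al. (2025) use variance-dependent thresholds. Our thresholds scale with $1/\kappa$ in place of $1/T$.

Since $B\le2\kappa$, we have $\theta_h(z)\le\omega/8$. By (5), any $k\le\kappa$ consecutive steps of an optimal policy satisfy

$$\mathbb E\sum_j\theta_j(z_j)\le\theta(3k+B)\le5\kappa\theta=\omega/8.\tag{8}$$

Define $U_h$ on $\mathcal X$ recursively from $U_0=0$. Let $\nu_h(z)=\mathrm{Var}_z(U_{h-1})$. Let $u_h(z)$ be the point of $[-\nu_h(z),\ \theta_h(z)+\nu_h(z)]$ nearest to $e_h(z)$. Set

$$U_h(s)=\max_{z=(s,a)\in\mathcal Z:\ \Delta_h(z)=0}\{u_h(z)+P_zU_{h-1}\}.$$

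**Lemma A.5** (The baseline is nearly constant). *$\mathrm{sp}(U_h)\le\omega$ for all $h\le T$.*

*Proof.* We use induction on $h$. Let $k=\min\{h,\kappa\}$, and let $\pi$ be an optimal policy attaining the maxima that define $U$. For a pair $z$ at $s$,

$$U_j(s)\ge P_zU_{j-1}-\nu_j(z)\quad\text{if }\Delta_j(z)=0,\tag{9}$$

$$U_j(s)\le P_zU_{j-1}+\theta_j(z)+\nu_j(z)\quad\text{if }\pi\text{ chooses }z.\tag{10}$$

These inequalities are unchanged if one constant is subtracted from every $U_j$. We may therefore assume $0\le U_{h-k}\le\omega$.

We first show that $0\le U_j\le2\omega$ for $h-k\le j\le h$. Suppose this holds before index $j$, and recall that $\omega\le1/12$. Then $\nu_j(z)\le P_zU_{j-1}$, so (9) gives $U_j\ge0$. By (10), $U_j\le2\omega+\omega/8+\omega^2\le1/4$.

On $[0,1/4]$, the function $f_+(x)=x+2x^2$ has slope in $[1,2]$, and $f_-(x)=x-x^2$ has slope in $[1/2,1]$. For the pairs in (10) and (9), respectively, we get

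$$f_+(U_j(s))\le f_+(P_zU_{j-1})+2\nu_j(z)+2\theta_j(z)=P_zf_+(U_{j-1})+2\theta_j(z),$$

$$f_-(U_j(s))\ge f_-(P_zU_{j-1})-\nu_j(z)=P_zf_-(U_{j-1}).$$

Iterate the first inequality down to index $h-k$ and use (8). This gives $U_j\le\omega+2\omega^2+\omega/4\le2\omega$, which completes the inner induction.

Now iterate both inequalities from index $h$. For all $s,s'\in\mathcal X$ and every optimal $\pi'$,

$$U_h(s)\le\mu^\pi_{h,k}(s)U_{h-k}+2\omega^2+\omega/4,\qquad U_h(s')\ge\mu^{\pi'}_{h,k}(s')U_{h-k}-\omega^2.$$

If $h\le\kappa$, the two expectations are equal because $U_0$ is constant. Otherwise Definition 4.3 supplies a $\pi'$ for which they differ by at most $\omega/2$. Hence $U_h(s)-U_h(s')\le\omega/2+\omega/4+3\omega^2\le\omega$. ∎

On $\mathcal X$, define

$$m_h=\min_{\mathcal X}(W_h-U_h),\qquad Y_h=W_h-U_h-m_h,\qquad\Phi_h=Y_h+\frac{Y_h^2}{4R}.$$

Lemmas A.4(a) and A.5 give $0\le Y_h\le4R$ and $0\le\Phi_h\le8R$. Also $\Phi_0=0$.

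**Lemma A.6** (One-step inequality). *If the plan chooses a safe pair $z$ at $s\in\mathcal X$ with $h$ steps remaining, then*

$$\tfrac12\Delta_h(z)\le P_z\Phi_{h-1}-\Phi_h(s)+3\xi_h(z),\qquad \xi_h(z):=\big(\varepsilon_h(z)-\theta_h(z)-\tfrac14\Delta_h(z)\big)_+.$$

*Proof.* **Step 1: $m_h\ge m_{h-1}$.** Every $z'\in\mathcal Z$ satisfies

$$\bar Q_h(z')\ge Q_h(z')+u_h(z')+P_{z'}U_{h-1}+m_{h-1}.$$

If $u_h(z')\le e_h(z')$, this follows from (6). Otherwise $u_h(z')=-\nu_h(z')$, and it follows from Lemma A.4(b) with $w=U_{h-1}+m_{h-1}$.

Safe pairs are never removed. Maximizing over pairs of gap zero therefore gives $V_h^\circ\ge V_h+U_h+m_{h-1}$ on $\mathcal X$.

No pair at a state outside $\mathcal X$ is ever played, so $V_h^\circ$ takes its largest possible value, $2+\max\bar V_{h-1}$, at such states. Its minimum is thus attained in $\mathcal X$. Since $\mathrm{sp}(V_h+U_h)\le H+1$, the truncation level in (2) is at least $\max_{\mathcal X}(V_h+U_h)+m_{h-1}$. So $\bar V_h\ge V_h+U_h+m_{h-1}$ on $\mathcal X$, as required.

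**Step 2: an inequality for $Y$.** We drop the arguments $h$ and $z$, and put $\zeta=\mathrm{Var}_z(Y_{h-1})/(12R)$. Since $\mathrm{Var}_z(W_{h-1})\le2\nu+2\mathrm{Var}_z(Y_{h-1})$, Lemma A.4(c) gives $e\le\varepsilon+\nu+\zeta$. The greedy choice and (6) give

$$W_h(s)\le-\Delta+e+P_zW_{h-1}.$$

If $\Delta=0$, then $U_h(s)\ge u+P_zU_{h-1}$ and $e-u\le(e-\theta_h-\nu)_+\le\xi+\zeta$.

If $\Delta>0$, then (9) and Lemma A.5 give $U_h(s)\ge\min U_{h-1}\ge P_zU_{h-1}-\omega$. Moreover $\nu+\omega+\theta_h\le3\omega\le\Delta/4$. Hence $-\Delta+e+\omega\le-\Delta/2+\xi+\zeta$.

In both cases, Step 1 now yields

$$Y_h(s)-P_zY_{h-1}\le-\Delta/2+\xi+\zeta.$$

**Step 3: removing $\zeta$.** The function $\varphi(y)=y+y^2/(4R)$ has slope in $[1,3]$ on $[0,4R]$. So $\varphi(y)-\varphi(y')\le(y-y')+2(y-y')_+$ on this interval, and

$$\Phi_h(s)\le\varphi(P_zY_{h-1})-\Delta/2+3\xi+3\zeta.$$

Finally, $\varphi(P_zY_{h-1})+3\zeta=P_z\Phi_{h-1}$. ∎

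**Proof of Theorem 1.** The learner acts only at states of $\mathcal X$, and each violation removes an unsafe pair. So there are at most $K$ violations.

**Reduction to clipped errors.** Telescope $V_h$ along each episode. A safe step contributes $\Delta_h(z)$ in conditional expectation, and a violation contributes at most $T$. Thus

$$\mathrm{Regret}(N)\le TK+\mathbb E\sum_{\text{safe steps}}\Delta_h(z).$$

By Lemma A.3, steps taken under plans that are not good contribute at most $1$.

Apply Lemma A.6 to the other safe steps. The plan in force, its goodness and its functions $\Phi_h$ are determined by the past. We may therefore replace $P_z\Phi_{h-1}$, in expectation, by the value of $\Phi_{h-1}$ at the next state.

The potential terms then telescope over each maximal run of safe steps within one episode and one plan. A run that reaches the end of the horizon contributes at most zero. Any other run contributes at most $8R$ and is followed by replanning, which happens at most $K+SA(1+\log_2(NT))$ times. Hence

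$$\mathrm{Regret}(N)\le TK+\mathcal O(RSA\iota)+6\,\mathbb E\sum_{\text{safe steps}}\xi_h(z).\tag{11}$$

**Proof of (3).** Consider the $j$-th play of $z$. For $j\ge2$ we have $n(z)\ge j/2$. With $x_j=6\sqrt{\iota/j}$ and $\sigma=\sigma_h(z)$, every $j\ge1$ therefore satisfies

$$\xi_h(z)\le\Big(\sigma x_j-\frac{\theta\sigma^2}{B}-\frac\theta2-\frac{\Delta(z)}4\Big)_++\Big(120R\alpha(z)-\frac\theta2\Big)_+.\tag{12}$$

For $z\in\mathcal Z_{\rm sub}$, the first terms of (12) sum to at most

$$\int_0^\infty\big(6\sigma(z)\sqrt{\iota/t}-\Delta(z)/4\big)_+dt=\frac{144\,\sigma^2(z)\iota}{\Delta(z)}.$$

For $z\in\mathcal Z_{\rm opt}$, put $j_0=36\iota/\theta^2$. The first term is at most $Bx_j$. Maximizing the quadratic in $\sigma$ shows that it is also at most $(9B\iota/(\theta j)-\theta/2)_+$, which vanishes for $j>Bj_0$. Use the former bound up to $j_0$ and the latter afterwards. The sum is at most

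$$\frac{72B\iota}{\theta}+\frac{9B\iota(1+\log B)}{\theta}=\mathcal O\Big(\frac{\kappa B\log(2B)\,\iota}{\Delta_{\min}}\Big).$$

For the second term of (12), put $\Lambda=240R/\theta$ and $J=\iota+\Gamma\log(4S\Gamma\Lambda)$. The inequality $\log y\le y$, at $y=n/(2\Gamma\Lambda)$, gives

$$\alpha(z)\le\min\{1,2J/j\}+\frac1{2\Lambda}.$$

The second term equals $120R(\alpha(z)-1/\Lambda)_+$, so it vanishes for $j\ge4J\Lambda$. Its sum is at most $240RJ(1+\log(2\Lambda))$. Since $\log\Lambda=\mathcal O(\ell)$, this is $\mathcal O(R\ell\iota+R\Gamma\ell(\ell+\log S))$. Summing over $z$ in (11) proves (3).

**Proof of (4).** Use $\xi\le\varepsilon$ in (11). Over all plays, $\sum1/j=\mathcal O(SA\iota)$ and $\sum\alpha=\mathcal O(SA\Gamma\iota^2)$. The expected sum of gaps in an episode is at most $T$, so (5) gives $\mathbb E\sum\sigma_h^2(z)\le N(B^2+4BT)\le5BNT$. Cauchy–Schwarz now gives $\mathbb E\sum\sigma_h(z)x_j=\mathcal O(\iota\sqrt{BSANT})$. ∎

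### A.2 PROOFS OF COROLLARY 1 AND REMARK 1

For the corollary, use $K\le SA$ and $\sigma(z),B,\kappa,R\le T$ in (3). Both $\ell$ and $\ell^4$ are $\mathcal O(T/\Delta_{\min})$. Moreover,

$$\Gamma\ell(\ell+\log S)=\mathcal O(\Gamma^2+\ell^4+\Gamma\log^2S)=\mathcal O(S/\delta+T/\Delta_{\min}).$$

Substituting these estimates proves the corollary.

For Remark 1(a), call the $j$-th play of $z$ *stale* if $j\ge2$ and $j>3n(z)$, where $n(z)$ is the count used by the current plan. Since $j\le2n(z)+T$, a stale play requires $n(z)<T$. It also forces $n(z)$ to increase after the episode. Hence at most $SA(2+\log_2T)$ episodes contain a stale play. Cut each such episode at its first stale play, at an expected cost of at most $T+16R$. The remaining plays have $j=1$ or $n(z)\ge j/3$, which changes only the constants above.

For Remark 1(b), an unsafe step now contributes $V_h(s)-r(z)-P_zV_{h-1}\le B+1$ to the regret. The rest of the proof of (3) is unchanged. ∎

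### A.3 PROOF OF THEOREM 2

We use the standard change of measure (see Garivier et al., 2019). Tied optimal actions supply the factor $SA$, as in Xu et al. (2021).

**The instance.** There is a hub $o$, a binary tree with $2^d-1$ internal nodes, and a room $\{x_i,y_i\}$ at each of its $2^d$ leaves. One further state $\star$ is unsafe and unreachable. All pairs at other states are safe.

- At $o$, action 1 pays $1/2$ and stays. Every other action pays $1/2-\Delta$ and moves to the root.
- At an internal node, every action pays $1/2$. Action 1 moves left and the others move right. A room is entered at a uniformly random one of its two states.
- Every action at $x_i$ pays $0$, and action 1 at $y_i$ pays $1$. These actions move to $o$ with probability $1/L$, move to the other state of the room with probability $1/b$, and otherwise stay.
- The other actions at $y_i$ pay $0$ and move to $o$.

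Induction gives $V_h=h/2$ at the hub and in the tree. In the rooms, $V_h(y_i)=h/2+\beta_h$ and $V_h(x_i)=h/2-\beta_h$, where

$$\beta_0=0,\qquad\beta_h=\tfrac12+(1-1/L-2/b)\beta_{h-1}.$$

Thus $0\le\beta_h\le b/4$, and $\beta_h\ge(1-e^{-2})b/6\ge b/8$ for $h\ge b$. The only positive gaps are $\Delta$, for leaving the hub, and $1/2+\beta_h\ge1$, for the direct exits from $y_i$. This gives the claims on $B$ and $\Delta_{\min}$.

After $d+L$ steps, every optimal policy is at $o$ with probability at least $1-1/e$. So $\kappa\le2L$.

The hub can be reached from any safe state in expected time $d+b+1$. By repeated attempts, any safe state can be reached from the hub in expected time $2(d+1)+b+1$. So $D\le3(b+d)$. These routes can avoid any one prescribed pair $(x_i,a)$.

**Two alternatives.** Fix $z=(x_i,a)$. Take probability $\eta$ away from staying under $z$, and reassign it in one of two ways.

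1. Send it to $y_i$, with $\eta=32\Delta/(Lb)$.
2. Send it to $\star$, with $\eta=128\Delta/(LH)$. All actions at $\star$ are now safe, pay $1$, move to $o$ with probability $4/H$, and otherwise stay.

Primes will denote quantities in the alternative. In both cases $L\eta\le1/16$, $K=0$ and the diameter is finite.

By Lemma A.1, $V_h'$ has span at most $3(b+d)\le3H/4$ away from $\star$. In case 2, $|V_h'(\star)-V_h'(o)|\le H/4$, which is the expected time to leave $\star$. Hence $B'\le H$, and consistency applies to both alternatives.

The original probability of staying is at least $1/2$. The $\chi^2$ bound in case 1 and $\log(1+t)\le t$ in case 2 give, respectively,

$$\mathrm{KL}(P_z\|P_z')\le2b\eta^2=\frac{2^{11}\Delta^2}{L^2b},\qquad \mathrm{KL}(P_z\|P_z')\le2\eta=\frac{2^8\Delta}{LH}.\tag{13}$$

**Staying at the hub is costly in the alternatives.** We claim that

$$V_T'(o)\ge T/2+\gamma T\tag{14}$$

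for some $\gamma>0$ independent of $T$.

In case 2, extend the original values by $V_h(\star)=h/2+(H/8)(1-(1-4/H)^h)$. This extension satisfies the Bellman equation at $\star$. In both cases, $g_h=(P_z'-P_z)V_{h-1}$ is nonnegative, and $g_h\ge8\Delta/L$ whenever $h-1\ge T/4$.

Consider the policy that leaves for room $i$ whenever it is at $o$ during the first $\lfloor T/4\rfloor$ steps, and otherwise stays there. In the room it plays $z$ at $x_i$ and action 1 at $y_i$. Telescoping the original values shows that its value in the alternative is

$$T/2+\mathbb E'\sum_{\text{plays of }z}g_h-\Delta\,\mathbb E'[\text{number of trips}].$$

On each trip, the first $L$ steps after entering the room all have $h-1\ge T/4$. In the original model, the expected number of these steps that the trip spends at $x_i$ is at least $(1-1/e)L/2$. The two models can be coupled over these steps with failure probability at most $L\eta\le1/16$. So the corresponding expectation in the alternative is at least $L/4$.

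Each trip therefore gains at least $2\Delta-\Delta=\Delta$ in expectation. Without truncation at the horizon, trip lengths are independent and identically distributed, with mean at most $3L+H$. By Wald's identity, the expected number of trips is at least $\lfloor T/4\rfloor/(3L+H)$. This proves (14).

**Change of measure.** In the original model, each departure from the hub costs $\Delta$. Under any policy, it starts a trip of expected length at most $1+d+L$. Only boundedly many episodes start elsewhere. Consistency and Markov's inequality therefore give a number $M=\mathcal O((NT)^{3/4})$ such that the event

$$F=\{\text{at most }M\text{ steps play a pair other than }(o,1)\}$$

has probability at least $1/2$.

In the alternative, the gaps $\Delta_h'(o,1)=V_h'(o)-V_{h-1}'(o)-1/2$ lie in $[0,1/2]$. By (14), their sum over $h$ is at least $\gamma T$. On $F$, the total alternative gap is thus at least $\gamma NT-M$. This total is nonnegative and its expectation is the regret, so $\mathbb P'(F)=\mathcal O((NT)^{-1/4})$.

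Let $N_z$ count the plays of $z$. The original model never visits $\star$, so the chain rule and data processing give

$$\mathbb E[N_z]\,\mathrm{KL}(P_z\|P_z')\ge\mathbb P(F)\log\frac1{\mathbb P'(F)}-\log2\ge\frac18\log(NT)-\mathcal O(1).$$

Each visit to a room lasts at most $L$ steps in expectation. Summing over the $2^dA\ge SA/4$ choices of $z$, we obtain

$$\mathrm{Regret}(N)\ge\frac\Delta L\sum_z\mathbb E[N_z]-\mathcal O(1).$$

By (13), the limit inferior in Theorem 2 is at least $(SA/4)\max\{2^{-14}Lb/\Delta,\ 2^{-11}H\}$. ∎

### A.4 PROOF OF PROPOSITION 1

Lemma A.1 gives $B\le D$. A finite communicating MDP has a solution $(g,v)$ of the average-reward optimality equation with scalar $g$ (Puterman, 1994, Chapters 8–9). That is, the numbers

$$\Delta_\infty(s,a)=g+v(s)-r(s,a)-P_{s,a}v$$

are nonnegative on $\mathcal Z$ and vanish along some stationary deterministic safe policy $\pi$.

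If $\pi$ has two recurrent classes, their stationary mean rewards both equal $g$. This is a nontrivial linear equation in $r$. If $\pi$ has one recurrent class, then $g$ and the differences of $v$ are linear functions of the rewards along $\pi$. A further zero $\Delta_\infty(s,a)=0$ with $a\ne\pi(s)$ is then also a nontrivial linear equation in $r$.

Outside finitely many hyperplanes, $\pi$ therefore has one recurrent class, and all other actions have $\Delta_\infty\ge\Delta_0$ for some $\Delta_0>0$. By aperiodicity, the chain of $\pi$ converges from every state to its stationary law $\mu$.

We next prove convergence of value iteration, which is classical in this situation (Schweitzer & Federgruen, 1977). Put $w_h=V_h-hg-v$. Then

$$w_h(s)=\max_a\{-\Delta_\infty(s,a)+P_{s,a}w_{h-1}\},\qquad\|w_h\|_\infty\le\|v\|_\infty.$$

Since $w_{h+k}\ge P_\pi^kw_h$, the sequence $\mu w_h$ increases to a limit $w_*$, and $\liminf_hw_h(s)\ge w_*$ for every $s$.

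The recursion also shows that an optimal $h$-step policy departs from $\pi$ at most $2\|v\|_\infty/\Delta_0$ times in expectation. Fix $k$. Among $\lfloor h/k\rfloor$ disjoint windows of length $k$, some window contains a departure with probability $o(1)$ as $h\to\infty$. Unrolling the recursion to the end of that window gives

$$w_h(s)\le w_*+2\|v\|_\infty\Big(\max_{s'}\mathrm{TV}\big(P_\pi^k(s',\cdot),\mu\big)+o(1)\Big).$$

Letting $h\to\infty$ and then $k\to\infty$ shows that $w_h\to w_*$. Hence $\Delta_h\to\Delta_\infty$.

There is thus an $h_0$ such that, for $h>h_0$, every action other than $\pi(s)$ has gap at least $\Delta_0/2$, and $\pi(s)$ has gap zero. Only finitely many other gaps exist, so $\inf_T\Delta_{\min}>0$.

Choose $k_0\ge1$ so that any two rows of $P_\pi^{k_0}$ are within total variation $1/2$. With more than $h_0+k_0$ steps remaining, every optimal policy follows $\pi$ for its first $k_0$ steps. Further steps of a common Markov policy cannot increase total variation. Hence $\kappa\le h_0+k_0$ for every $T$. ∎
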